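\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\op}{\overline{p}}
\newcommand{\on}{\overline{n}}
\newcommand{\orr}{\overline{r}}
\newcommand{\up}{\underline{p}}
\newcommand{\un}{\underline{n}}
\newcommand{\ur}{\underline{r}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the eigenvalues that govern the local convergence of ADMM: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of ADMM near a solution depends on the eigenvalues of a product of two
symmetric, generally indefinite, matrices. A theorem of Erseghe confines these
eigenvalues to an annulus and two real intervals, given only the ranges of the
positive and negative eigenvalues of each factor. We prove the full theorem in a
few lines, by writing the ranges as quadratic matrix inequalities and testing
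them on an eigenvector of the product and on its image under one factor. The
only tool is the spectral theorem, and singular factors need no special care.
The argument also removes an invalid step from the arXiv version of the original
proof. As complements, we derive the closed form for two-level factors from a
single determinant, and show that every point of the region is attained.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} alternating direction method of multipliers (ADMM) is a
standard way of splitting a large convex problem into small ones \cite{boyd}. It
applies to problems of the form
\begin{equation}
\min\; f_1(x_1)+f_2(x_2)\quad\text{s.t. } A_1x_1=A_2x_2+b\;,
\end{equation}
and, in a suitable state variable $z$, one iteration reads
\begin{equation}\label{eq:DR}
z^+=(1-q)\,z+q\,\mathcal D_1(\mathcal D_2(z))\;,
\end{equation}
where $q$ is a real relaxation parameter and $\mathcal D_i$ is a reflected
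proximity operator built from $f_i$ and $A_i$ \cite{erseghe}.

Global linear rates for this iteration are given in \cite{nishihara,giselsson},
and local rates, obtained from the spectrum of a linearisation, in
\cite{boley,liang}. The linearisation contains a product of two symmetric
matrices, an object with its own literature. When one factor is semidefinite the
eigenvalues are real, and are bounded by products of the extreme eigenvalues of
the factors \cite{williams,li,xi}. When both factors are indefinite, inertia
arguments estimate how many eigenvalues are real \cite{nakatsukasa,wathen}.

Our subject is the main theorem of Erseghe \cite[Theorem~2]{erseghe}, restated
below as Theorem~\ref{th:main}, which locates all the eigenvalues in the
indefinite case. The only earlier proof known to us is the original
one.\footnote{All comparisons refer to the arXiv version of \cite{erseghe}. We
have not examined the proof in the journal version.} For non-real eigenvalues,
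it solves two constrained optimisation problems through their
Karush--Kuhn--Tucker (KKT) conditions. For real eigenvalues, it first treats
two-level factors by the CS decomposition, and then passes to general factors
through a real block diagonalisation and weakly positive matrices. The inner
bounds come from inverting the product, and singular factors from a limit.

We replace these steps with the sign of one quadratic form. Its key property is
that, if $D_1,D_2$ are symmetric, $D_1D_2x=\lambda x$ with $\lambda$ real, and
$y=D_2x$, then
\begin{multline}\label{eq:key}
y^*(D_1-pI)(D_1+nI)\,y\\
=x^*(\lambda I-pD_2)(\lambda I+nD_2)\,x
\end{multline}
for all real $p,n$. The ranges of $D_1$ fix the sign of the left side, while the
right side involves the single matrix $D_2$, so that what remains is a scalar
inequality.

The quadratic inequalities that we use are classical. They underlie the
Bhatia--Davis variance bound \cite{bhatia} and the Temple--Kato eigenvalue
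bounds \cite{kato}, and they are close in spirit to the circular regions used by
Wielandt for sums of normal matrices \cite{wielandt}. For non-real eigenvalues
we keep the outline of \cite{erseghe}, including the vanishing of $x^*D_2x$ (a
standard fact in indefinite linear algebra \cite{gohberg}), and shorten the
rest. For real eigenvalues the route through \eqref{eq:key} is different from
the original.

Section~\ref{sec:structure} fixes the notation. Section~\ref{sec:eig} states the
results, first for two-level factors and then in general.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:end} concludes.
The proofs of the two theorems are in the appendices. \emph{The whole proof of
the main theorem is Appendix~\ref{app:main}, which uses no other result of this
paper or of \cite{erseghe}.}

\section{Structure of the iteration matrix}\label{sec:structure}

Where it exists, the Jacobian of $\mathcal D_i$ is symmetric. The local analysis
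of \eqref{eq:DR} therefore concerns the $m\times m$ matrices
\begin{equation}\label{eq:N}
\begin{aligned}
R&=(1-q)I+qN\;,\qquad N=D_1D_2\;,\\
D_i&=V_i^T\diag(\alpha_i)\,V_i\;,\qquad i=1,2\;,
\end{aligned}
\end{equation}
with $V_i$ orthogonal and $\alpha_i\in\mathbb R^m$. These are the matrices
$R(\alpha)$ and $N(\alpha)$ of \cite{erseghe}. No further property of ADMM is
needed: $D_1$ and $D_2$ are arbitrary real symmetric matrices, with eigenvalues
$\alpha_{1,j}$ and $\alpha_{2,j}$.

We write $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm,
$\preceq$ for the semidefinite order, and $[u]^+=\max(u,0)$.

\section{Characterisation of the eigenvalues}\label{sec:eig}

\subsection{A two-level scenario}

The shape of the answer is already visible when $D_i$ has only the eigenvalues
$p_i\ge0$ and $-n_i\le0$. Put $r=\sqrt{p_1n_1p_2n_2}$ and, for $c\in[0,1]$,
\begin{equation}\label{eq:chi}
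\begin{aligned}
\chi_c(\lambda)&=c^2(\lambda-p_1p_2)(\lambda-n_1n_2)\\
&\qquad+(1-c^2)(\lambda+p_1n_2)(\lambda+n_1p_2)\\
&=\lambda^2-2t_c\lambda+r^2\;,
\end{aligned}
\end{equation}
where $2t_c=c^2(p_1p_2+n_1n_2)-(1-c^2)(p_1n_2+n_1p_2)$. The following is
\cite[Theorem~1]{erseghe}, expressed as a factorisation so that multiplicities
are explicit.

\begin{theorem}\label{th:two}
Let the first $d_i$ entries of $\alpha_i$ equal $p_i$, and the others $-n_i$.
Split $V_i^T=[\,U_i\;\,W_i\,]$, where $U_i$ has $d_i$ columns. Let
$c_1,\dots,c_d$ be the singular values of $U_2^TU_1$ if $d_1+d_2\le m$, and of
$W_2^TW_1$ otherwise, so that $d=\min(d_1,d_2,m-d_1,m-d_2)$. Then
\begin{equation}\label{eq:charpoly}
\begin{aligned}
&\det(\lambda I-N)=\prod_{k=1}^d\chi_{c_k}(\lambda)\\
&\;\times(\lambda-p_1p_2)^{[d_1+d_2-m]^+}(\lambda-n_1n_2)^{[m-d_1-d_2]^+}\\
&\;\times(\lambda+p_1n_2)^{[d_1-d_2]^+}(\lambda+n_1p_2)^{[d_2-d_1]^+}\;,
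\end{aligned}
\end{equation}
where the product over $k$ covers only the factors $\chi_{c_k}$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:two}. \end{IEEEproof}

As $c$ runs through $[0,1]$, the roots $t_c\pm\sqrt{t_c^2-r^2}$ of $\chi_c$
cover:
\begin{enumerate}
\item[a)] the circle $|\lambda|=r$, because $t_0\le-r$ and $t_1\ge r$ by the
arithmetic--geometric mean inequality;
\item[b)] the segment between $p_1p_2$ and $n_1n_2$, because there
$\chi_1(\lambda)\le0\le\chi_0(\lambda)$;
\item[c)] the segment between $-p_1n_2$ and $-n_1p_2$, because there
$\chi_0(\lambda)\le0\le\chi_1(\lambda)$.
\end{enumerate}

\subsection{The general statement}

When each level is widened to an interval, the circle becomes an annulus and the
two segments grow. This is the main theorem.

\begin{theorem}[Erseghe]\label{th:main}
Let $0\le\un_i\le\on_i$ and $0\le\up_i\le\op_i$, and suppose that
\begin{equation}\label{eq:range}
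\alpha_{i,j}\in[-\on_i,-\un_i]\cup[\up_i,\op_i]
\end{equation}
for $i=1,2$ and all $j$. Set
\begin{equation}\label{eq:const}
\begin{aligned}
\on&=\max(\op_1\on_2,\on_1\op_2)\,,&\un&=\min(\up_1\un_2,\un_1\up_2)\,,\\
\op&=\max(\op_1\op_2,\on_1\on_2)\,,&\up&=\min(\up_1\up_2,\un_1\un_2)\,,\\
\orr&=\sqrt{\op_1\on_1\op_2\on_2}\,,&\ur&=\sqrt{\up_1\un_1\up_2\un_2}\,.
\end{aligned}
\end{equation}
Then every real eigenvalue $\lambda$ of $N$ satisfies
\begin{equation}\label{eq:real}
\lambda\in[-\on,-\un]\cup[\up,\op]\;,
\end{equation}
and every non-real eigenvalue satisfies
\begin{equation}\label{eq:complex}
\ur\le|\lambda|\le\orr\;.
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:main}. \end{IEEEproof}

Since the geometric mean of two nonnegative numbers lies between them, the
constants are ordered as
\begin{equation}\label{eq:order}
\max(\un,\up)\le\ur\le\orr\le\min(\on,\op)\;.
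\end{equation}

\paragraph*{Remark 1} Every point allowed by \eqref{eq:real} or
\eqref{eq:complex} occurs already for $m=2$. Take $d_1=d_2=1$ in
Theorem~\ref{th:two}, so that rotating $V_2$ gives any $c_1\in[0,1]$, and move
the four levels continuously from their lower to their upper bounds. The circles
in a) fill the closed annulus. The segments in b) and c) supply $[\up,\ur]$ and
$[-\ur,-\un]$ at the lower levels, and $[\orr,\op]$ and $[-\on,-\orr]$ at the
upper ones.

\paragraph*{Remark 2} The derivation of \eqref{eq:real} in
\cite[Appendix~B]{erseghe} infers $x^TTx\ge0$ for all real $x$ from the fact
that $T$ is similar to a product of two positive definite matrices. This
inference is not valid: for
\[
T=\begin{bmatrix}2&1\\1&2\end{bmatrix}\begin{bmatrix}28&0\\0&1\end{bmatrix}\;,
\qquad x=\begin{bmatrix}1\\-4\end{bmatrix}
\]
one finds $x^TTx=-28$. Appendix~\ref{app:main} shows that the theorem
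nevertheless holds exactly as stated.

\smallskip
The rate estimate of \cite[Corollary~1]{erseghe} follows at once.

\begin{corollary}\label{cor:rate}
Under \eqref{eq:range}, the spectral radius of $R$ is at most
\begin{equation}
\rho_{\max}=\max\big(|1-q-q\on|,\;|1-q+q\op|\big)\;.
\end{equation}
If $\op<1$, the least value of $\rho_{\max}$ is $(\op+\on)/(2+\on-\op)$, reached
at $q=2/(2+\on-\op)$. If $\op\ge1$, it is $1$, reached at $q=0$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{th:main} and \eqref{eq:order}, the eigenvalues of $N$ lie in the
disc with diameter $[-\on,\op]$. Its image under $\lambda\mapsto1-q+q\lambda$ is
a disc with real centre, on which the modulus is largest at an end of the real
diameter. This gives the bound. With $u=1-\op$ and $v=1+\on$, the identity
$v(1-qu)-u(1-qv)=v-u$ yields $\rho_{\max}\ge(v-u)/(v+|u|)$, and the stated
values of $q$ give equality.
\end{IEEEproof}

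\section{Application example}\label{sec:example}

Consider the weighted Lasso problem of \cite{giselsson,erseghe}, with
$f_1(x)=\frac12\|\Omega x-o\|^2$, $f_2(x)=\sum_jw_j|x_j|$, $A_1=A_2=I$, $b=0$,
and unit penalty parameter. Here
\[
D_1=(I-\Omega^T\Omega)(I+\Omega^T\Omega)^{-1}\;,
\]
while $D_2$, the Jacobian of reflected soft thresholding, is diagonal with
entries $\pm1$. In the instance reported in \cite{erseghe} the spectrum of
$\Omega^T\Omega$ ranges from $0.3465$ to $60.75$, so that $\op_1\approx0.485$,
$\on_1\approx0.968$, and $\op_2=\on_2=1$.

For a real eigenvalue, \eqref{eq:key} with $(p,n)=(\op_1,\on_1)$ says that some
average of the two numbers
\[
(\lambda-\op_1)(\lambda+\on_1)\;,\qquad(\lambda+\op_1)(\lambda-\on_1)
\]
is nonpositive, whence $|\lambda|\le\on_1\approx0.968$. Non-real eigenvalues
have modulus at most $\sqrt{\op_1\on_1}\approx0.685$. Both bounds hold for every
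sign pattern of $D_2$, and Corollary~\ref{cor:rate} selects $q=1$.

\section{Conclusions}\label{sec:end}

All six bounds in Erseghe's theorem come from the signs of
$(D_i-pI)(D_i+nI)$ when $p$ and $-n$ are the outer or the inner ends of the
ranges. At a non-real eigenvalue the linear terms of the resulting quadratic
forms vanish, and at a real eigenvalue the form for $D_1$ factors in terms of
$D_2$. The two-level scenario is needed only to see that the region is exact.
Consequently, any better bound on the spectral radius must use more than the
ranges \eqref{eq:range}, for instance the relative position of the eigenspaces.

\appendices

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

Changing the sign of both factors leaves $N$ unchanged, and exchanges
$(p_i,U_i,d_i)$ with $(n_i,W_i,m-d_i)$. This reduces the case $d_1+d_2>m$ of
\eqref{eq:charpoly} to the case $d_1+d_2<m$. Both sides of \eqref{eq:charpoly}
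are also unchanged when the factors are swapped. We may therefore assume
$d_1+d_2\le m$ and $d=d_2\le d_1$.

It suffices to prove the polynomial identity for large $\lambda$, where
$K=\lambda I+n_2D_1$ is invertible. From $D_2=(p_2+n_2)U_2U_2^T-n_2I$ and the
identity $\det(I-XY)=\det(I-YX)$ we get
\begin{align*}
\det(\lambda I-N)&=\det\big(K-(p_2+n_2)D_1U_2U_2^T\big)\\
&=\det K\cdot\det(U_2^TFU_2)\;,
\end{align*}
where
\begin{align*}
F&=I-(p_2+n_2)K^{-1}D_1\\
&=\frac{\lambda-p_1p_2}{\lambda+p_1n_2}\,U_1U_1^T
 +\frac{\lambda+n_1p_2}{\lambda-n_1n_2}\,(I-U_1U_1^T)\;.
\end{align*}
The eigenvalues of $U_2^TU_1U_1^TU_2$ are the $c_k^2$, hence
\[
\det(U_2^TFU_2)=\prod_{k=1}^d
\frac{\chi_{c_k}(\lambda)}{(\lambda+p_1n_2)(\lambda-n_1n_2)}\;.
\]
Multiplying by $\det K=(\lambda+p_1n_2)^{d_1}(\lambda-n_1n_2)^{m-d_1}$ gives
\eqref{eq:charpoly}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

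Let $D_1D_2x=\lambda x$ with $x\in\mathbb C^m$ and $\|x\|=1$. Put $y=D_2x$ and
$s=x^*D_2x$. Then $D_1y=\lambda x$, and so $y^*D_1y=\lambda s$. For real $p,n$
define
\begin{align}
Q_1(p,n)&=y^*(D_1-pI)(D_1+nI)\,y\notag\\
&=|\lambda|^2+(n-p)\lambda s-pn\|y\|^2\;,\label{eq:Q1}\\
Q_2(p,n)&=x^*(D_2-pI)(D_2+nI)\,x\notag\\
&=\|y\|^2+(n-p)s-pn\;.\label{eq:Q2}
\end{align}
By \eqref{eq:range}, each eigenvalue $a$ of $D_i$ satisfies
$(a-\op_i)(a+\on_i)\le0\le(a-\up_i)(a+\un_i)$. The spectral theorem then gives
\begin{equation}\label{eq:sign}
Q_i(\op_i,\on_i)\le0\le Q_i(\up_i,\un_i)\;,\qquad i=1,2\;.
\end{equation}

\subsection{Non-real eigenvalues -- Proof of \eqref{eq:complex}}

Both $s$ and $\lambda s$ are values of Hermitian forms, hence real. If $\lambda$
is not real, then $s=0$, and \eqref{eq:sign} reads
\begin{gather*}
\up_1\un_1\|y\|^2\le|\lambda|^2\le\op_1\on_1\|y\|^2\;,\\
\up_2\un_2\le\|y\|^2\le\op_2\on_2\;.
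\end{gather*}
Inserting the second line in the first proves \eqref{eq:complex}.

\subsection{Real eigenvalues -- Proof of \eqref{eq:real}}

If $\lambda$ is real then, since $s=x^*D_2x$ and $\|y\|^2=x^*D_2^2x$,
\eqref{eq:Q1} factors as
\[
Q_1(p,n)=x^*(\lambda I-pD_2)(\lambda I+nD_2)\,x\;.
\]
By the spectral theorem, this is a convex combination of the numbers
$(\lambda-p\beta)(\lambda+n\beta)$, with $\beta$ an eigenvalue of $D_2$.

Since $Q_1(\op_1,\on_1)\le0$, there is an eigenvalue $\beta$ for which $\lambda$
lies in the closed interval with ends $\op_1\beta$ and $-\on_1\beta$. As
$-\on_2\le\beta\le\op_2$, both ends belong to $[-\on,\op]$. Hence
$\lambda\in[-\on,\op]$.

Since $Q_1(\up_1,\un_1)\ge0$, there is an eigenvalue $\beta'$ for which
$\lambda$ lies outside the open interval with ends $\up_1\beta'$ and
$-\un_1\beta'$. If $\beta'\ge\up_2$, the first end is at least $\up$ and the
second is at most $-\un$. If $\beta'\le-\un_2$, the first is at most $-\un$ and
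the second is at least $\up$. In both cases $\lambda\notin(-\un,\up)$, which
completes the proof of \eqref{eq:real}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed
optimization and statistical learning via the alternating direction method of
multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, pp.~1--122, 2011.

\bibitem{erseghe}
T.~Erseghe, ``New results on the local linear convergence of ADMM: a joint
approach,'' arXiv:1907.03823, 2019. Journal version: \emph{IEEE Trans. Autom.
Control}, vol.~66, pp.~5096--5111, 2021.

\bibitem{nishihara}
R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~I. Jordan, ``A general
analysis of the convergence of ADMM,'' in \emph{Proc. ICML}, 2015, pp.~343--352.

\bibitem{giselsson}
P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control},
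vol.~62, pp.~532--544, 2017.

\bibitem{boley}
D.~Boley, ``Local linear convergence of the alternating direction method of
multipliers on quadratic or linear programs,'' \emph{SIAM J. Optim.}, vol.~23,
pp.~2183--2207, 2013.

\bibitem{liang}
J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Local convergence properties of
Douglas--Rachford and ADMM,'' arXiv:1606.02116, 2016.

\bibitem{williams}
J.~P. Williams, ``Spectra of products and numerical ranges,'' \emph{J. Math.
Anal. Appl.}, vol.~17, pp.~214--220, 1967.

\bibitem{li}
C.-K. Li, M.-C. Tsai, K.-Z. Wang, and N.-C. Wong, ``The spectrum of the product
of operators, and the product of their numerical ranges,'' arXiv:1404.5822,
2014.

\bibitem{xi}
B.-Y. Xi and F.~Zhang, ``Inequalities for selected eigenvalues of the product of
matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~147, pp.~3705--3713, 2019.

\bibitem{nakatsukasa}
Y.~Nakatsukasa and V.~Noferini, ``Inertia laws and localization of real
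eigenvalues for generalized indefinite eigenvalue problems,'' arXiv:1711.00495,
2017.

\bibitem{wathen}
A.~Wathen, ``On complex eigenvalues of a real nonsymmetric matrix,''
arXiv:2503.18501, 2025.

\bibitem{bhatia}
R.~Bhatia and C.~Davis, ``A better bound on the variance,'' \emph{Amer. Math.
Monthly}, vol.~107, pp.~353--357, 2000.

\bibitem{kato}
T.~Kato, ``On the upper and lower bounds of eigenvalues,'' \emph{J. Phys. Soc.
Japan}, vol.~4, pp.~334--339, 1949.

\bibitem{wielandt}
H.~Wielandt, ``On eigenvalues of sums of normal matrices,'' \emph{Pacific J.
Math.}, vol.~5, pp.~633--638, 1955.

\bibitem{gohberg}
I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Indefinite Linear Algebra and
Applications}. Basel: Birkh\"auser, 2005.

\end{thebibliography}

\end{document}
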